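# Deep ReLU Neural Network Expression Rates for Posterior Quantiles in Bayesian PDE Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian inverse problems with Gaussian observation noise, deep ReLU networks express the posterior expectation of a quantity of interest (QoI), as a function of the data, at an exponential rate. We ask whether this remains true for posterior medians and credible bounds, and show that it does not. For arbitrary priors and forward maps, the optimal worst-case network size for coverage error $\varepsilon$ is of order $1/\varepsilon$, in every data dimension. For monotone, holomorphic QoIs of countably many bounded parameters, we characterize the logarithm of the optimal size, up to constants, for every sequence of parameter sensitivities. The size never exceeds $\exp(C\sqrt{\log(1/\varepsilon)})$. Algebraic decay of the sensitivities yields exponential rates, whereas geometric decay is the worst case. Each lower bound holds for the median of a single problem at all sufficiently small $\varepsilon$, with no restriction on depth or weights.

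**Key words:** Deep ReLU neural networks, Bayesian inverse problems, posterior quantiles, credible intervals, lower bounds

**Subject Classification:** 41A25, 41A46, 62F15

## 1 Introduction

When a Bayesian inverse problem for a partial differential equation (PDE) has to be solved for many data vectors $\delta\in\mathbb R^K$, it is natural to replace the solver by a neural network (NN) with input $\delta$. Herrmann, Schwab and Zech [3] justified this for posterior expectations. Under Gaussian noise these are holomorphic in $\delta$, however rough the forward map is. On compact sets of data, ReLU NNs of size polynomial in $\log(1/\varepsilon)$ express them with error $\varepsilon$.

A point estimate is usually reported together with a credible interval. We ask how large a network must be to return that interval. For each fixed threshold $t$, the posterior probability that the QoI is at most $t$ is an expectation, and is covered by [3]. A quantile, however, requires inversion with respect to $t$, and the noise provides no smoothing in that variable.

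### 1.1 Previous Work

Networks that return posterior quantiles are used in simulation-based inference, see [12]. Consistency of neural estimators, with a focus on the posterior mean, is proved in [10]. Zech and Marzouk [17] obtain exponential ReLU rates for triangular transport maps between positive analytic densities on a cube. These maps are built from conditional quantiles of the coordinates, whereas a QoI that depends on several coordinates generally has no analytic density. General theory gives size $O(\varepsilon^{-K/2})$ for a median that is Lipschitz continuous in the data [16].

Gilbert, Kuo and Srikumar [1] approximate distribution functions of PDE outputs that are monotone in one Gaussian parameter. They point out that their smoothing argument does not extend to uniformly distributed parameters. For *linear* functions of infinitely many uniform variables, smoothness of the law is classical, see [6] and [4, Section 1.3]. We know of no earlier matching upper and lower bounds for the expression of data-to-quantile maps.

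### 1.2 Contributions

Our first result, Theorem 5.3, assumes only measurability. One network of size $O(1/\varepsilon)$ returns all posterior quantiles, for all data in a box, with error $\varepsilon$ in posterior probability. The exponent does not depend on $K$. It cannot be improved, even for the median in a one-dimensional diffusion problem with a level set prior.

Our main result, Theorem 5.4, concerns holomorphic problems with parameters $y\in[-1,1]^{\mathbb N}$, in which the QoI has sensitivity of order $b_j$ with respect to $y_j$. An explicit function $h$ of the sequence $(b_j)$, defined in (4), governs the logarithm of the optimal size. With $n=\log(1/\varepsilon)$, the worst-case behaviour for the usual decay laws is as follows.

| Sensitivities $b_j$ | Order of the logarithm of the optimal size |
|---|---|
| $j^{-\alpha}$, $\alpha>1$ | $\alpha\log n$ |
| $\exp(-j^\beta)$, $0<\beta<1$ | $n^{\beta/(1+\beta)}$ |
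| $\exp(-j)$ | $n^{1/2}$ |
| $\exp(-j^\beta)$, $\beta>1$ | $n^{1/(1+\beta)}$ |

No sequence is worse than the geometric one. Thus faster decay, which benefits the approximation of the parametric solution [13], can make credible bounds harder to express. The reason is that each parameter both smooths the law of the QoI and doubles the number of places where that law is nearly singular.

Several of our tools are borrowed. Polynomials and splines are emulated as in [15, 13, 8]. Lower bounds by VC dimension and by counting affine pieces follow [15], and the dimension count in Appendix A is in the spirit of [14]. Averaging over coefficients to exclude resonances, as in Appendix B, is familiar from Bernoulli convolutions [9].

### 1.3 Outline

Section 2 fixes the setting and Section 3 gives PDE examples. Section 4 studies the regularity of the posterior distribution function. Section 5 states the expression rates and proves the upper bounds. Section 6 discusses their scope. The lower bounds are proved in Appendices A and B.

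### 1.4 Notation

We write $\mathrm i=\sqrt{-1}$, $x_+=\max\{x,0\}$ and $\operatorname{sinc}x=(\sin x)/x$. For $\nu\in\mathbb N_0^K$ we put $|\nu|=\sum_i\nu_i$. The positive constants $c,C$ may change from line to line.

## 2 Bayesian Inverse Problems

### 2.1 General Case

Let $\pi_0$ be a prior on a measurable space $X$. Let the forward map $G:X\to\mathbb R^K$ and the QoI $\phi:X\to\mathbb R$ be measurable. We observe $G(u)$ with independent additive noise of law $N(0,\Sigma)$, where $\Sigma$ is positive definite. The posterior is

$$\pi^\delta(du)=\frac{L(G(u),\delta)}{Z(\delta)}\,\pi_0(du),\qquad L(g,\delta):=\exp\Big(-\tfrac12(\delta-g)^\top\Sigma^{-1}(\delta-g)\Big),$$

with normalization constant $Z(\delta)\in(0,1]$. We fix $r>0$ and put $Z_{\min}:=\min_{[-r,r]^K}Z>0$.

Quantiles can jump as the data vary, so we measure errors in posterior probability.

**Definition 2.1** *A number $t$ is an $\varepsilon$-accurate $\tau$-quantile for the data $\delta$ if*

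$$\pi^\delta(\phi<t)\le\tau+\varepsilon\qquad\text{and}\qquad\pi^\delta(\phi\le t)\ge\tau-\varepsilon.\tag{1}$$

If the law of $\phi$ has no atoms, (1) reads $|\pi^\delta(\phi\le t)-\tau|\le\varepsilon$. In general, accurate quantiles at levels $\tau_1<\tau_2$ bound a closed interval of posterior probability at least $\tau_2-\tau_1-2\varepsilon$.

### 2.2 Parametric Case

Let $\mu$ be the uniform product probability measure on $U=[-1,1]^{\mathbb N}$. For $A\ge1$ set

$$U_A:=\{y+z:\ y\in U,\ z\in\ell^\infty(\mathbb N;\mathbb C),\ \|z\|_\infty<1/A\}.$$

Let $\mathcal H_A$ be the space of bounded holomorphic functions on $U_A$ that are real-valued and product measurable on $U$. We give it the supremum norm $\|\cdot\|$. Let $1=b_1\ge b_2\ge\dots>0$ be summable.

**Assumption 2.2** *We have $X=U$ and $\pi_0=w\mu$. The functions $w,\phi,G_1,\dots,G_K$ belong to $\mathcal H_A$ and have norm at most $A$, and $w\ge1/A$ on $U$. For every $j$,*

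$$|\partial_j\phi|\le Ab_j\ \text{ on }U_A,\qquad|\partial_j\phi|\ge b_j/A\ \text{ on }U.\tag{2}$$

After reflecting coordinates we may suppose that $\partial_j\phi>0$ on $U$. Since $|\phi|\le A$, this gives $\sum_jb_j\le A^2$. Define

$$\Omega(\xi):=\frac12\sum_{j\ge1}\log(1+\xi^2b_j^2).\tag{3}$$

For $n>0$ let $\Xi(n)>0$ solve $\Omega(\Xi(n))=n$, and put

$$h(n):=\#\{k\ge1:\ \Xi(n)\,b_k\ge e^k\}.\tag{4}$$

The terms of (3) at $\xi=\Xi(n)$ can be drawn as the rows of a Young diagram of area $n$. Then $h(n)$ is essentially the side of the largest square in that diagram, its Durfee square. The function $h$ is nondecreasing and unbounded, and

$$h(n)\le\sqrt n,\qquad\Xi(n)\le e^n.\tag{5}$$

## 3 Examples

### 3.1 Level set priors

Consider $-(uq')'=1$ on $(0,1)$ with $q(0)=q(1)=0$, and let $\phi=\int_0^1q$. Let $\bar g\in C^0([0,1])$ be strictly increasing and let $y\sim N(0,1)$. Put $u=1$ where the Gaussian field $y-\bar g$ is nonnegative, and $u=2$ elsewhere. This is a level set prior in the sense of [5] and [3, Section 3.2.1].

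There is one interface $\zeta\in[0,1]$, and $\mathbb P(\zeta\le x)=\mathbb P(y\le\bar g(x))$ for $0\le x<1$. The formula

$$\phi=\min_{s\in[0,1]}\int_0^1\frac{(s-x)^2}{u(x)}\,dx$$

shows that $\phi$ increases continuously and strictly with $\zeta$, from $t_-=1/24$ to $t_+=1/12$. By choosing $\bar g$ we can therefore give $\phi$ any law on $[t_-,t_+]$ that has atoms at both endpoints and a continuous, strictly increasing distribution function between them.

### 3.2 Parametric priors

In the following examples Assumption 2.2 holds for large $A$, with $w=1$ and with any bounded linear observations of $q\in H^1$.

*Layered media.* Let $(uq')'=0$ on $(0,l)$, with $q(0)=0$ and $(uq')(l)=1$. Suppose that $1/u=2+y_j$ on a layer of thickness $a_j\asymp b_j$, where $l=\sum_ja_j$. Then $q(l)=2l+\sum_ja_jy_j$. Up to the additive constant, this is the QoI in our lower bound.

*Trigonometric expansions.* Let $-(uq')'=1$ on $(0,1)$, with $q(0)=q'(1)=0$ and $\phi=q(1)$. Take $u=1+\sum_jy_j\beta_j\sin(j\pi x)$, where $\beta_j>0$ is decreasing and $\sum_jj\beta_j$ is sufficiently small. With $g=(1-x)u^{-2}$, integration by parts gives

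$$\partial_j\phi=-\frac{\beta_j}{j\pi}\Big(1+\int_0^1(g'+1)\cos(j\pi x)\,dx\Big).$$

Since $|g'+1|\le1/2$ for complex $\|y\|_\infty\le2$, (2) holds with $b_j=\beta_j/(j\beta_1)$.

*Higher dimensions.* Let $-\nabla\cdot(u\nabla q)=f$ in a smooth bounded domain, with smooth $f$ and homogeneous Dirichlet conditions, and let $\phi=\int fq$. Take $u=1+\sum_jy_j\psi_j$, where $\sum_j\|\psi_j\|_{C^{0,1/2}}$ is sufficiently small. Suppose that the $\psi_j$ are nonnegative, nonzero, and supported in a fixed compact set on which the solution for $u=1$ has no critical point. Then $\partial_j\phi=-\int\psi_j\nabla q\cdot\nabla q$. Schauder estimates give (2), after reordering, with $b_j$ proportional to $\|\psi_j\|_{L^1}$.

## 4 Regularity of the Posterior Distribution Function

### 4.1 Dependence on the Data

We use the holomorphy observed in [3] in the following form.

**Lemma 4.1** *There are entire functions $\ell_\nu$, real on $\mathbb R^K$, such that*

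$$L(g,\delta)=\sum_{\nu\in\mathbb N_0^K}\ell_\nu(g)(\delta/r)^\nu.$$

*If $\max_i|\operatorname{Im}g_i|\le A$, then $|\ell_\nu(g)|\le C8^{-|\nu|}$, where $C$ depends only on $A,K,r,\Sigma$.*

**Proof.** For $\zeta\in\mathbb C^K$ we have $|\exp(-\zeta^\top\Sigma^{-1}\zeta/2)|\le\exp((\operatorname{Im}\zeta)^\top\Sigma^{-1}\operatorname{Im}\zeta/2)$. Apply Cauchy's estimates on the polydisc $|\delta_i|\le8r$. $\square$

In the rest of this section Assumption 2.2 is in force, and constants depend only on $A$. Lemma 4.1 reduces the dependence on the threshold to the study of

$$V_v(t):=\int_U\mathbb 1_{\{\phi\le t\}}\,v\,d\mu,\qquad\hat v(\xi):=\int_Ue^{\mathrm i\xi\phi}\,v\,d\mu,\qquad v\in\mathcal H_A.$$

Put $\varrho:=1/(20A^3)$. By (2) and the Schwarz lemma,

$$|\partial_j\phi(y+z)-\partial_j\phi(y)|\le2A^2b_j\varrho\le\tfrac1{10}\partial_j\phi(y),\qquad y\in U,\ \|z\|_\infty\le\varrho.\tag{6}$$

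### 4.2 Fourier Decay

**Lemma 4.2** *If $\|v\|\le1$, then $|\hat v(\xi)|\le\exp(-c\,\Omega(\xi))$ for all $\xi\in\mathbb R$.*

**Proof.** By conjugation we may take $\xi>0$. Set $\beta_j=\xi b_j/(4A)$ and $\eta_j=\min\{\beta_j,\varrho\}$. Fix $m$ and the variables $y_j$ with $j>m$. By Cauchy's theorem we may integrate the first $m$ variables along the contours

$$z_j=y_j+\mathrm i\eta_j(1-|y_j|),\qquad-1\le y_j\le1.$$

On these contours, (2) and (6) give $\xi\operatorname{Im}\phi\ge\sum_{j\le m}2\beta_j\eta_j(1-|y_j|)$. We now use $(1-e^{-2x})/(2x)\le1/(1+x)$ and $\eta_j^2\le\beta_j\eta_j$. The modulus of the $m$-fold integral is at most

$$\prod_{j\le m}\frac{(1+\eta_j^2)^{1/2}}{1+\beta_j\eta_j}\le\prod_{j\le m}(1+\beta_j\eta_j)^{-1/2}.$$

Finally, $\log(1+\beta_j\eta_j)\ge c\log(1+\xi^2b_j^2)$. Integrate over the remaining variables and let $m\to\infty$. $\square$

### 4.3 Holomorphy

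With finitely many parameters, singularities occur only at the values of $\phi$ at the corners of the cube. We need a radius of holomorphy that does not deteriorate with the number of parameters.

**Lemma 4.3** *Let $k\ge1$ and $\|v\|\le1$. Fix $(y_j)_{j>k}$, and regard $\phi$ and $v$ as functions of $x\in[-1,1]^k$. Suppose that $t_0\in\mathbb R$ has distance at least $d>0$ from $\phi(\{\pm1\}^k)$. Then*

$$V(t)=2^{-k}\int_{[-1,1]^k}\mathbb 1_{\{\phi\le t\}}\,v\,dx$$

*extends holomorphically from the real diameter of the disc $|t-t_0|<c_1d$ to that disc, where $c_1=\varrho/(4A^2)$. The extension is bounded by $3^k$.*

**Proof.** If $t_0$ lies outside the range of $\phi$, then $V$ is constant on $(t_0-d,t_0+d)$. We therefore assume that it lies inside.

**Step 1.** Consider the flow

$$(T_sx)_j=\frac{x_j\cosh s+\sinh s}{D_j},\qquad D_j=\cosh s+x_j\sinh s.$$

It satisfies $\partial_s(T_sx)_j=(1-x_j^2)D_j^{-2}$, and its Jacobian is $J_s(x)=\prod_jD_j^{-2}$. Each orbit in the open cube runs from $(-1,\dots,-1)$ to $(1,\dots,1)$, and $\phi$ has positive derivative along it. Each orbit therefore crosses $\Gamma=\{x\in(-1,1)^k:\phi(x)=t_0\}$ exactly once, and transversally.

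In the coordinates $(x,s)\in\Gamma\times\mathbb R$, normalized Lebesgue measure takes the form $J_s(x)\,ds\,\gamma(dx)$. Here $\gamma$ is $2^{-k}$ times the flux of the flow through $\Gamma$. The total mass is one and $J_s\ge e^{-2k|s|}$, so $\gamma(\Gamma)\le k$.

**Step 2.** Let $x\in\Gamma$ and $g_x(s)=\phi(T_sx)$. Comparing $x$ with a nearest corner gives $d\le A\sum_{j\le k}b_j(1-|x_j|)$. Hence

$$g_x'(0)=\sum_{j\le k}(1-x_j^2)\,\partial_j\phi(x)\ge d/A^2.$$

For complex $|s|\le\varrho/2\le1/40$ we have $|D_j^{-2}-1|\le1/10$, and thus $\|T_sx-x\|_\infty\le\varrho$. All terms in the last sum are positive, so (6) yields

$$|g_x'(s)-g_x'(0)|\le\tfrac14g_x'(0).$$

Let $|t-t_0|<c_1d$. By Rouché's theorem, $g_x(s)=t$ has exactly one solution $s_x(t)$ with $|s|<\varrho/2$. This solution is holomorphic in $t$, continuous in $x$, and real for real $t$. By Step 1, for real $t$,

$$V(t)=V(t_0)+\int_\Gamma\int_0^{s_x(t)}v(T_sx)J_s(x)\,ds\,\gamma(dx).$$

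The right-hand side is holomorphic in the disc and bounded by $1+k(11/10)^k/40\le3^k$. $\square$

## 5 DNN Expression Rates

### 5.1 Definitions and Properties of Deep ReLU NNs

A ReLU NN is a composition of affine maps alternating with the componentwise activation $x\mapsto x_+$. Its *size* is the number of nonzero weights and biases.

Let $N(\varepsilon)$ be the least size of a network $\tilde f$ such that $\tilde f(\tau,\delta)$ satisfies (1) for all $(\tau,\delta)\in[0,1]\times[-r,r]^K$. Let $N_{\rm med}(\varepsilon)$ be the least size when $\tau=1/2$ is fixed and $\delta$ is the only input. Then $N_{\rm med}\le N$.

By [13, Proposition 3.3], the product of $m\ge2$ numbers in $[-1,1]$ can be expressed with error $\eta\in(0,1)$ by a network of size $O(m\log(m/\eta))$ and depth $O(\log m\,\log(m/\eta))$. In particular, a monomial of degree $O(m)$ can be expressed with error $e^{-Cm}$ with size and depth $O(m^2)$. The identity $x=x_+-(-x)_+$ carries a value through a layer at constant cost.

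For the lower bounds, let $\mathcal N_N$ be the set of functions $\mathbb R\to\mathbb R$ realized with size at most $N\ge1$.

**Lemma 5.1** *Let $\delta_1,\dots,\delta_M$ and $t_1,\dots,t_M$ be real numbers.*

1. *If $N<M$, then $\{(f(\delta_i))_{i\le M}:f\in\mathcal N_N\}$ is nowhere dense in $\mathbb R^M$.*
2. *If the vectors $(t_i-f(\delta_i))_{i\le M}$ with $f\in\mathcal N_N$ realize all $2^M$ strict sign patterns, then $M\le CN^4$ with an absolute constant $C$.*
3. *Every $f\in\mathcal N_N$ has at most $2^N$ affine pieces.*

**Proof.** After deleting neurons with no nonzero outgoing weight, at most $N$ hidden neurons remain. Order them and admit all forward connections. This places $\mathcal N_N$ in one architecture with $O(N^2)$ parameters, of which at most $N$ are nonzero.

The set in (1) is thus a semialgebraic image of finitely many $N$-dimensional subspaces, and has dimension less than $M$. For (2) we use [2, Theorem 2.3]: a class with $p$ real parameters whose membership test takes $T$ arithmetic operations and comparisons has VC dimension $O(pT)$. Here $p,T=O(N^2)$. For (3), each neuron splits each piece of the preceding common partition at most once. $\square$

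### 5.2 Piecewise Polynomial Approximation

**Proposition 5.2** *Suppose Assumption 2.2, and let $m\ge4A^2$ be an integer. There is a partition of $[-A,A]$ into at most $Cme^{2h(m)}$ intervals with the following property. For every $v$ with $\|v\|\le1$ and every interval $J$, there is a polynomial of degree at most $4m$ that differs from $V_v$ by at most $Ce^{-cm}$ on $J$. In the affine variable mapping $J$ onto $[-1,1]$, its coefficients are bounded by $C3^m$. The constants depend only on $A$.*

**Proof.** Put $\Xi=\Xi(m)$ and $k=h(m)$. Since $\Omega(e)\le e^2A^2/2\le m$, we have $\Xi\ge e$ and $1\le k\le m$.

**Step 1.** We locate the corner values. For $j>k$ we have $\Xi b_j<e^{k+1}$. The inequality $x\le(1+x)\log(1+x)$ then gives

$$\Xi^2\sum_{j>k}b_j^2\le2m(1+e^{2k+2})\le17me^{2k}.$$

For $\varsigma\in\{\pm1\}^k$ let $t_\varsigma$ be the mean of $\phi(\varsigma,\cdot)$ over the tail $(y_j)_{j>k}$. Let $\mathcal T$ be the set of these means, and put $R=9Ame^k/\Xi$.

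By the bounded differences inequality [7], a function of independent variables with coordinate oscillations $c_j$ deviates from its mean by more than $R$ with probability at most $2\exp(-2R^2/\sum_jc_j^2)$. This extends to countably many variables by martingale convergence. Here $c_j=2Ab_j$. Call a tail *regular* if all $2^k$ corner values lie within $R$ of their means. The irregular tails have probability at most $2^{k+1}e^{-2m}\le2e^{-m}$.

**Step 2.** Bisect $[-A,A]$ repeatedly, and stop at an interval $J$ as soon as

$$\text{(a) }\ |J|\le1/\Xi\qquad\text{or}\qquad\text{(b) }\ \operatorname{dist}(J,\mathcal T)\ge\max\{2R,\,2|J|/c_1\}.$$

At most $C2^k(1+R/l)$ intervals of a given length $l>1/\Xi$ are bisected. Summing over the dyadic lengths and using (5), we obtain at most $C2^k(m+R\Xi)\le Cme^{2k}$ intervals.

**Step 3.** We claim that on each $J$, the function $V_v$ is within $Ce^{-cm}$ of a function that is holomorphic and bounded by $C3^m$ in the disc of radius $|J|$ about the midpoint of $J$. The Taylor polynomial of degree $4m$ of that function then has the required properties, because $3^m2^{-4m}\le e^{-m}$.

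In case (a), use the inversion formula

$$V_v(t)=\frac1{2\pi}\int_{\mathbb R}\frac{e^{2\mathrm iA\xi}-e^{-\mathrm it\xi}}{\mathrm i\xi}\,\hat v(\xi)\,d\xi.$$

For $|\xi|\ge\Xi$ we have $\Omega(\xi)\ge(m+\log|\xi|)/2$. By Lemma 4.2, these frequencies contribute at most $Ce^{-cm}$ for real $t$. The integral over $|\xi|\le\Xi$ is entire in $t$, and is bounded by $C\Xi\le Ce^m$ in the disc.

In case (b), Lemma 4.3 applies to every regular tail, with $t_0$ the midpoint of $J$ and $d=|J|/c_1$. Integrate the resulting extensions over the regular tails. This is legitimate because their Taylor coefficients, as limits of real difference quotients, are measurable in the tail. The irregular tails contribute at most $2e^{-m}$. $\square$

### 5.3 Deep ReLU Approximation for Arbitrary Priors

**Theorem 5.3** *Consider the setting of Section 2.1.*

*(i) There is $C=C(K,r,\Sigma)$ such that $N(\varepsilon)\le C/(Z_{\min}\varepsilon)$ for all $\pi_0,G,\phi$ and all $0<\varepsilon<1$.*

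*(ii) Let $K=1$ and $\Sigma=1$. For every $r>0$ there is a level set problem as in Section 3.1, with $G=\phi$, such that $N_{\rm med}(\varepsilon)\ge c/\varepsilon$ for all sufficiently small $\varepsilon$.*

**Proof.** Part (ii) is proved in Appendix A.

**Step 1.** Adjoin an independent uniform variable to $X$. The distributional transform [11] provides a uniform variable $S$ on $(0,1)$ with $\phi=Q(S)$ almost surely, where $Q$ is the prior quantile function of $\phi$.

Put $c_\nu(s)=\mathbb E[\mathbb 1_{\{S\le s\}}\ell_\nu(G)]$, where the expectation is under the prior. By Lemma 4.1, $c_\nu$ has supremum and Lipschitz constant at most $C8^{-|\nu|}$. The function

$$H(s):=Z(\delta)\big(\pi^\delta(S\le s)-\tau\big)=\sum_\nu\big(c_\nu(s)-\tau c_\nu(1)\big)(\delta/r)^\nu$$

is nondecreasing and $1$-Lipschitz, and $H(0)\le0\le H(1)$.

**Step 2.** Let $M=2^m$ with $m\ge2$, and let $s_i=i/M$. We compute approximations to all $H(s_i)$ at total cost $O(M)$. A network of size polynomial in $m$ yields approximations $p_\nu$ of $(\delta/r)^\nu$ for $|\nu|\le m$, and an approximation $p$ of $\tau Z(\delta)$, each with error $O(1/M)$. Define

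$$\tilde H_i=\sum_{|\nu|\le m}c_\nu\Big(\frac{2^{|\nu|}\lfloor2^{-|\nu|}i\rfloor}M\Big)\,p_\nu-p,\qquad0\le i<M.$$

Since $\sum_\nu4^{-|\nu|}<\infty$, we have $|\tilde H_i-H(s_i)|\le\eta:=C/M$.

The partial sum over $|\nu|\ge k$ depends on $i$ only through $\lfloor2^{-k}i\rfloor$. Compute these partial sums along a binary tree, for $k=m,\dots,0$. The cost is at most $C\sum_k2^{m-k}(k+1)^K=O(M)$. Carrying $p$ and the $p_\nu$ through these layers adds a polynomial in $m$.

**Step 3.** Set

$$\tilde s=\frac1M\sum_{i<M}\min\{1,(-\tilde H_i/\eta)_+\}.$$

Let $i_-$ be the number of $i<M$ with $H(s_i)<-2\eta$, and let $i_+$ be the number with $H(s_i)\le2\eta$. Then $s_{i_-}\le\tilde s\le s_{i_+}$. By monotonicity, $|H(\tilde s)|\le2\eta+1/M$.

Let $\tilde Q$ interpolate $Q$ linearly at $s_1,\dots,s_{M-1}$ and be constant outside $[s_1,s_{M-1}]$. Then $t=\tilde Q(\tilde s)$ is computed by a network of size $O(M)$. There are $s',s''\in(0,1)$ within $1/M$ of $\tilde s$ such that $Q(s')\le t\le Q(s'')$. Hence

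$$\pi^\delta(\phi\le t)\ge\pi^\delta(S\le s'),\qquad\pi^\delta(\phi<t)\le\pi^\delta(S\le s'').$$

Thus (1) holds with error $(2\eta+2/M)/Z_{\min}$. Choose $M$ of order $1/(Z_{\min}\varepsilon)$. $\square$

### 5.4 Deep ReLU Approximation for Parametric Priors

We come to the main result.

**Theorem 5.4** *Write $n=\log(1/\varepsilon)$, and let $h$ be defined by (4).*

*(i) Under Assumption 2.2 there is $C=C(A,K,r,\Sigma)$, independent of $(b_j)$, such that*

$$N(\varepsilon)\le Cn^{K+5}e^{2h(Cn)}\qquad\text{for all }n\ge1.$$

*(ii) Let $K=1$ and $\Sigma=1$. For every sequence $(b_j)$ as in Section 2.2 and every $r>0$, there are $A$, $c>0$ and a problem satisfying Assumption 2.2, with $G=\phi$ linear, such that*

$$N_{\rm med}(\varepsilon)\ge\big(n\,e^{h(cn)}\big)^{1/50}\qquad\text{for all sufficiently large }n.$$

**Proof.** Part (ii) is proved in Appendix B.

**Step 1.** Let $\|v\|\le1$, and let $m\ge4A^2$ be an integer. Add affine corrections to the polynomials of Proposition 5.2 so that they interpolate $V_v$ at the endpoints of their intervals. This at most doubles the error. Call the corrected polynomials $P_J$.

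The resulting continuous spline is, up to a constant, $\sum_JP_J(\operatorname{clip}_Jt)$. Here $\operatorname{clip}_J$ is the nearest-point projection onto $J$, which is a network of constant size. Each summand has $O(m)$ monomials with coefficients bounded by $C3^m$, and there are at most $e^{Cm}$ summands. Expressing each monomial with error $e^{-C'm}$, for large enough $C'$, gives a network for $V_v$ with error $Ce^{-cm}$. Its size is $O(m^4e^{2h(m)})$ and its depth is $O(m^2)$.

**Step 2.** Put $v_\nu=w\,\ell_\nu(G)$, so that $\|v_\nu\|\le C8^{-|\nu|}$ by Lemma 4.1. Then

$$H(t):=Z(\delta)\big(\pi^\delta(\phi\le t)-\tau\big)=\sum_\nu\big(V_{v_\nu}(t)-\tau V_{v_\nu}(A)\big)(\delta/r)^\nu.$$

Truncate at $|\nu|\le m$, apply Step 1 to the normalized $v_\nu$, and emulate the products. This gives a network $\tilde H(t,\tau,\delta)$ with uniform error $\eta=Ce^{-cm}$, size $O(m^{K+4}e^{2h(m)})$ and depth $O(m^2)$.

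The function $H$ is nondecreasing. It is $A^2$-Lipschitz, because $\partial_1\phi\ge1/A$ and $wL\le A$. Also $H(-A)\le0\le H(A)$.

**Step 3.** We solve $H=0$ by a continuous form of bisection. Start with $[t_l,t_u]=[-A,A]$. Given an interval with midpoint $\bar t$, put $x=\tilde H(\bar t,\tau,\delta)$ and

$$t_l'=\max\{t_l,\ \bar t-Ax_+/\eta\},\qquad t_u'=\min\{t_u,\ \bar t+A(-x)_+/\eta\}.$$

These updates are exact ReLU operations. If $x\ge\eta$, then $t_l'=t_l$. Otherwise $H(t_l')\le H(\bar t)\le2\eta$. So the inequality $H(t_l)\le2\eta$ is preserved, and by symmetry so is $H(t_u)\ge-2\eta$. One of the new endpoints equals $\bar t$, so the length at least halves.

After $m$ steps, $|H(t_l)|\le2\eta+2A^32^{-m}$. Since $Z_{\min}\ge c$, the output $t_l$ satisfies (1) for $m=\lceil Cn\rceil$. The total size is $O(m^{K+5}e^{2h(m)})$. $\square$

**Corollary 5.5** *Consider problems satisfying Assumption 2.2, and let $n=\log(1/\varepsilon)$ be large.*

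1. *For every $(b_j)$ we have $N(\varepsilon)\le\exp(C\sqrt n)$. For $b_j=e^{1-j}$ there is a problem with $N_{\rm med}(\varepsilon)\ge\exp(c\sqrt n)$.*
2. *If $b_j=j^{-\alpha}$ with $\alpha>1$, then $N(\varepsilon)\le Cn^{K+5+2\alpha}$. There is a problem with $N_{\rm med}(\varepsilon)\ge n^{\alpha/50}$.*
3. *If $b_j=\exp(1-j^\beta)$ with $\beta>0$, then $\log N(\varepsilon)\le Cn^{\min\{1,\beta\}/(1+\beta)}$. There is a problem for which $\log N_{\rm med}(\varepsilon)$ has this order.*
4. *All problems with a given sequence $(b_j)$ admit networks of size polynomial in $n$ if and only if $h(n)=O(\log n)$.*

**Proof.** In case (2), $\Omega(\xi)\asymp\xi^{1/\alpha}$ for large $\xi$. Hence $e^{h(n)}\le\Xi(n)\asymp n^\alpha$ and $h(n)=(\alpha+o(1))\log n$.

In case (3), $\Omega(e^s)\asymp s^{1+1/\beta}$ for large $s$, so $\log\Xi(n)\asymp n^{\beta/(1+\beta)}$. The number $h(n)$ is the largest $k$ with $k+k^\beta\le1+\log\Xi(n)$, and so has order $n^{\min\{1,\beta\}/(1+\beta)}$.

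All assertions now follow from Theorem 5.4 and (5). $\square$

## 6 Conclusions and Extensions

Gaussian noise makes posterior expectations cheap to express for every prior. The cost of posterior quantiles also depends on the fine structure of the prior law of the QoI. In terms of the network size $N$, the optimal worst-case error is of order $1/N$ in general. For monotone holomorphic problems it is $\exp(-\Theta(\log^2N))$.

The networks constructed here are also samplers. If $\tau$ is uniform on $[0,1]$, then by (1) the law of $\tilde f(\tau,\delta)$ is within Kolmogorov distance $\varepsilon$ of the posterior law of $\phi$.

Both lower bounds extend to arbitrary $K$ and $\Sigma$. To see this, take $G=\phi\,\Sigma^{1/2}e_1$ and restrict the data to a segment of the line spanned by $\Sigma^{1/2}e_1$. The example in Theorem 5.4(ii) has a specially constructed prior density $w$. For $K=2$ and $\Sigma=I$ the prior can instead be taken uniform: add the observation $G_2=(2-2\log w)^{1/2}$ and set $\delta_2=0$. Since the posterior density of $\phi$ is bounded in this example, its lower bound also applies to uniform approximation of the median itself.

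The lower bounds are worst-case statements, and the constants in the exponents of Theorem 5.4 do not match. We do not know whether part (i) has an analogue for holomorphic QoIs without the monotonicity condition in (2).

## A Proof of Theorem 5.3(ii)

**Step 1.** Let $\Theta:[0,1]\to[t_-,t_+]$ be an increasing homeomorphism, to be chosen later. Give $\phi$ atoms of mass $p_\pm$ at $t_\pm$. Distribute the remaining mass $\kappa>0$ as the image of Lebesgue measure under $\Theta$. By Section 3.1, this law comes from a level set prior.

Choose $p_-L(t_-,0)=p_+L(t_+,0)$. Take $\kappa$ so small that, for every $\Theta$,

$$\pi^{-r}(\phi=t_-)>\tfrac12,\qquad\pi^{r}(\phi=t_+)>\tfrac12.$$

For $0\le s<1$ put $F(s,\delta)=\pi^\delta(\phi\le\Theta(s))$. Then $F(s,-r)>1/2>F(s,r)$. Uniformly in $\Theta$, the function $F$ is Lipschitz in $\delta\in[-r,r]$ and satisfies $\partial_sF\ge c_2:=\kappa e^{-(r+1)^2/2}$.

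**Step 2.** Starting from $[1/4,3/4]$, remove open middle parts so that generation $l$ consists of $2^l$ closed intervals of length $2^{-l-2}(1+2^{-l})$. Let $\varepsilon_l=c_22^{-l-5}$.

By Step 1 there is a finite grid $\mathcal D_l\subset[-r,r]$, independent of $\Theta$, with the following property. For every $\Theta$ and every interval $I$ of generation $l$, with midpoint $s_I$, some $\delta_I\in\mathcal D_l$ satisfies $|F(s_I,\delta_I)-1/2|\le\varepsilon_l$. At the endpoints of $I$, the value of $F(\cdot,\delta_I)$ is then at most $1/2-3\varepsilon_l$ and at least $1/2+3\varepsilon_l$, respectively. Every $\varepsilon_l$-accurate median for $\delta_I$ therefore lies in $\Theta(I)$.

**Step 3.** For $l\ge1$, let $E_l\subset\mathbb R^{2^l}$ consist of all vectors $(f(\delta_i))_{i\le2^l}$ with $f\in\mathcal N_{2^l-1}$ and $\delta_i\in\mathcal D_l$. By Lemma 5.1(1), $E_l$ is nowhere dense.

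We assign to each $I$ a nondegenerate closed interval $J_I\subset(t_-,t_+)$ of length at most $2^{-l}$. We require the $J_I$ to be nested, disjoint and ordered in the same way as the $I$, and

$$E_l\cap\prod_{I\text{ of generation }l}J_I=\emptyset\qquad(l\ge1).$$

This is possible by induction. Choose two disjoint subintervals in each interval of the preceding generation. Their product has nonempty interior, and so contains a small box that misses $E_l$.

The two nested families define Cantor sets. Let $\Theta$ be the increasing homeomorphism between them induced by $I\mapsto J_I$. Extend it affinely over the complementary intervals, with $\Theta(0)=t_-$ and $\Theta(1)=t_+$. The endpoints of each $I$ belong to the first Cantor set, so $\Theta(I)\subset J_I$. Step 2 now gives $N_{\rm med}(\varepsilon_l)\ge2^l$ for all $l\ge1$. The assertion follows by monotonicity in $\varepsilon$. $\square$

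## B Proof of Theorem 5.4(ii)

We take

$$G=\phi=y_1+y_2+\sum_{j\ge3}a_jy_j$$

and define, for bounded measurable $v$,

$$H_v(t,\delta)=\int_U\big(\mathbb 1_{\{\phi\le t\}}-\tfrac12\big)L(\phi,\delta)\,v\,d\mu.$$

For the prior $w\mu$ we have $H_w(t,\delta)=Z(\delta)(\pi^\delta(\phi\le t)-1/2)$. Write $\|v\|_*=\sup_{\|z\|_\infty\le2}|v(z)|$.

If all $a_j$ vanish, symmetry gives $H_1(0,-r)>0>H_1(0,r)$. Since $y_1+y_2$ has a bounded density, there is $\iota=\iota(r)\in(0,1/2)$ such that

$$H_w(t,-r)>0>H_w(t,r)\quad\text{if}\quad|t|\le\iota,\ \ \|w-1\|_*\le\iota,\ \ \sum_{j\ge3}|a_j|\le\iota/2.\tag{7}$$

Put $I=[-\iota,\iota]$ and $\theta=\iota/(4\sum_jb_j)$. Draw the $a_j$ independently and uniformly from $[\theta b_j,2\theta b_j]$. The next lemma supplies many independent perturbations of the prior that the median can detect.

**Lemma B.1** *There are $B=B(r)\ge1$ and $n_0$ such that, for each $n\ge n_0$, the following holds with probability at least $1-Ce^{-h(n)/4}$. There is a real vector space $\mathcal V_n$ of entire functions of finitely many variables, real-valued and of mean zero on $U$, such that*

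$$e^{h(n)/9}\le\dim\mathcal V_n\le e^n$$

*and, for every function $d:I\to[-r,r]$,*

$$\sup_{t\in I}|H_v(t,d(t))|\ge e^{-Bn}\|v\|_*\qquad\text{for all }v\in\mathcal V_n.\tag{8}$$

**Proof.** Write $h=h(n)$ and $\Xi=\Xi(n)$. Both tend to infinity with $n$, and we take $n$ large throughout. Put

$$M=\lfloor e^{h/8}\rfloor,\qquad\xi_i=\frac\Xi2\Big(1+\frac iM\Big),\quad1\le i\le M.$$

**Step 1.** Let $p$ be a real polynomial of degree at most one in each of $y_3,\dots,y_h$. We identify $p$ with its coefficient vector in $\mathbb R^{2^{h-2}}$, with Euclidean norm $|p|$. We have

$$\frac12\int_{-1}^1(1,y)\,e^{\mathrm ixy}\,dy=\frac{\mathbf e(x)}x,\qquad\mathbf e(x):=\big(\sin x,\ -\mathrm i(\cos x-\operatorname{sinc}x)\big).$$

Let $T$ be the matrix whose $i$th row is $\bigotimes_{j=3}^h\mathbf e(a_j\xi_i)$. Then

$$\int_U\exp\Big(\mathrm i\xi_i\sum_{j=3}^ha_jy_j\Big)\,p\,d\mu=(Tp)_i\prod_{j=3}^h(a_j\xi_i)^{-1}.\tag{9}$$

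The last product is at least $e^{-n}$, by the definition of $\Xi$. Since $a_j\xi_i\ge\theta e^h/2$ for $3\le j\le h$,

$$(TT^*)_{ii'}=\prod_{j=3}^h\cos\big(a_j(\xi_i-\xi_{i'})\big)+O(he^{-h}/\theta).$$

For $i\ne i'$ we have $b_j|\xi_i-\xi_{i'}|\ge e^h/(2M)$. Each squared cosine therefore has expectation at most $1/2+Me^{-h}/\theta\le e^{-1/2}$. By independence, the sum of the squared off-diagonal products has expectation at most $M^2e^{1-h/2}\le e^{1-h/4}$. By Markov's inequality, this sum is at most $1/16$ outside an event of probability $Ce^{-h/4}$. In that case $TT^*$ is within $1/2$ of the identity in the spectral norm.

It follows that $T^*T$ has $M$ eigenvalues of size at least $1/2$. As Hermitian matrices, $\operatorname{Re}(T^*T)\ge T^*T/2$, where the real part is taken entrywise. Hence there is a real $M$-dimensional space $\mathcal P$ on which $|Tp|\ge|p|/2$.

**Step 2.** We control the remaining variables. If $x$ is uniform on $[s,2s]$, then

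$$\mathbb E|\operatorname{sinc}x|^{-1/2}\le(1+s^2)^C$$

with an absolute constant $C$. For $s\le1$ this follows from $\operatorname{sinc}x\ge1-x^2/6$. For $s\ge1$ the expectation is $O(\sqrt s)$, because $|\sin x|^{-1/2}$ is periodic and locally integrable.

The product $P(\xi)=\prod_{j>h}\operatorname{sinc}(a_j\xi)$ therefore satisfies $\mathbb E|P(\xi_i)|^{-1/2}\le e^{2Cn}$. By Markov's inequality and a union bound, $\min_i|P(\xi_i)|\ge e^{-(4C+4)n}$ outside an event of probability $e^{-n}$. From now on we exclude the exceptional events of Steps 1 and 2.

**Step 3.** For $1\le\lambda\le e^n$ and $p\in\mathcal P$ put

$$v=e^{\lambda(y_1-y_2-2)}\,p.$$

Normalize $|p|=1$. The transform $\hat v(\xi_i)$ is the product of (9), of $P(\xi_i)$, and of the integrals in $y_1$ and $y_2$. Each of these two integrals has modulus at least $(1-e^{-2\lambda})/(2(\lambda+\Xi))\ge e^{-n}/8$. Thus $\max_i|\hat v(\xi_i)|\ge e^{-C_1n}$, with an absolute constant $C_1$.

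Divide $[-3,3]$ into $m_0$ equal intervals, where $m_0=m_0(r)$ is chosen in Step 4. Let $\mathcal V_n$ consist of those $v$ for which $\int v\,d\mu=0$ and $V_v$ has mean zero on each interval. Then $\dim\mathcal V_n\ge M-m_0-1\ge e^{h/9}$.

For $v\in\mathcal V_n$, the continuous function $V_v$ is supported in $[-3,3]$. Integration by parts gives $|\hat v(\xi_i)|\le6\Xi\|V_v\|_\infty$. Hence, for $|p|=1$,

$$\|V_v\|_\infty\ge e^{-C_2n},\tag{10}$$

where $C_2$ is absolute and in particular independent of $\lambda$.

If $|\phi(y)|>\iota$, then $2-y_1+y_2\ge|y_1+y_2|\ge\iota/2$. Since $v$ has mean zero and $|p(y)|\le2^{h/2}$ on $U$, it follows that $|V_v|\le2^{h/2}e^{-\lambda\iota/2}$ outside $I$. Choose $\lambda=2(C_2+1)n/\iota$. By (10), the maximum of $|V_v|$ is then attained in $I$. Moreover,

$$\|v\|_*\le e^{2\lambda}5^{h/2}.\tag{11}$$

**Step 4.** A further integration by parts gives

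$$H_v(t,\delta)=L(t,\delta)V_v(t)-\int_{-3}^3\big(\mathbb 1_{\{s\le t\}}-\tfrac12\big)\,\partial_sL(s,\delta)\,V_v(s)\,ds.$$

The kernel is bounded and is Lipschitz in $s$ apart from one jump, uniformly in $t$ and $\delta$. The mean-zero conditions therefore bound the integral by $C\|V_v\|_\infty/m_0$.

On $I\times[-r,r]$ we have $L\ge L_0:=e^{-(r+1)^2/2}$. Choose $m_0\ge2C/L_0$ and evaluate at a maximum point of $|V_v|$. This gives

$$\sup_{t\in I}|H_v(t,d(t))|\ge\tfrac12L_0\|V_v\|_\infty.$$

Together with (10) and (11), this proves (8). $\square$

**Proof of Theorem 5.4(ii).** Put $B'=B+3$ and $n_l=(B')^l$. Take $l_0$ so large that $n_{l_0}\ge n_0$ and $\sum_{l\ge l_0}e^{-n_l}\le\iota$, and so that the estimates below that require large $n$ hold for $n\ge n_{l_0}$. Call $l\ge l_0$ *good* if the conclusion of Lemma B.1 holds for $n_l$.

The failure probabilities tend to zero, so almost surely infinitely many $l$ are good. They are summable over those $l$ with $h(n_l)\ge\log n_l$, so almost surely all but finitely many of these $l$ are good. Fix coefficients $(a_j)$ with both properties.

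**Step 1.** We describe one modification of the prior. Let $l$ be good, let $n=n_l$, and suppose $\|w-1\|_*\le\iota$. By (7), for each $t\in I$ there is $d(t)\in[-r,r]$ with $H_w(t,d(t))=0$.

The functionals $\Lambda_t(v)=H_v(t,d(t))$ form a bounded family, and by (8) they span the dual of $\mathcal V_n$. Let $M'=\dim\mathcal V_n$. Choose $t_1,\dots,t_{M'}\in I$ so that the determinant of $\Lambda_{t_1},\dots,\Lambda_{t_{M'}}$, in a fixed basis, has modulus at least half its supremum. Let $(v_i)$ be the dual basis. Cramer's rule gives $|\Lambda_t(v_i)|\le2$ for all $t\in I$. By (8), $\|v_i\|_*\le2e^{Bn}$.

Put $\delta_i=d(t_i)$. Since $M'\ge e^{h(n)/9}$, Lemma 5.1(2) provides signs $\varsigma_i$ such that no network $f$ of size at most $e^{h(n)/40}$ satisfies

$$\varsigma_i\,(t_i-f(\delta_i))>0\qquad\text{for all }i.\tag{12}$$

Replace $w$ by

$$w^+=w+\tfrac12e^{-(B+2)n}\sum_i\varsigma_iv_i.$$

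Then $\|w^+-w\|_*\le e^{-n}$ and $H_{w^+}(t_i,\delta_i)=\frac12\varsigma_ie^{-(B+2)n}$.

**Step 2.** Start with $w=1$ and perform Step 1 for each good $l$ in increasing order. The limit $w_\infty$ has mean one and satisfies $\|w_\infty-1\|_*\le\iota<1/2$. Assumption 2.2 therefore holds for the prior $w_\infty\mu$, with $A=\max\{5,1/b_2,1/\theta\}$.

The modifications made after stage $l$ have total norm at most $2e^{-n_{l+1}}$, so they change $H$ by at most $e^{-n_{l+1}}$. Since $Z\le1$, the points and signs of stage $l$ satisfy, for the final prior,

$$\varsigma_i\big(\pi^{\delta_i}(\phi\le t_i)-\tfrac12\big)\ge\tfrac12e^{-(B+2)n_l}-e^{-n_{l+1}}>e^{-n_{l+1}}.$$

Any network that returns $e^{-n_{l+1}}$-accurate medians must then satisfy (12). Consequently

$$N_{\rm med}(e^{-n_{l+1}})\ge e^{h(n_l)/40}\qquad\text{for every good }l.\tag{13}$$

**Step 3.** We show that also $N_{\rm med}(e^{-n})\ge cn$. Since $\Omega(\xi)/\log\xi\to\infty$, Lemma 4.2 shows that the prior law of $\phi$ has a $C^\infty$ density. This density is positive in the interior of its support, because it dominates half the density of the sum of uniform variables defining $\phi$.

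By the implicit function theorem, the posterior median is a smooth function of $\delta$. By compactness, every $\varepsilon$-accurate median lies within $C\varepsilon$ of it for small $\varepsilon$. The median is not affine on $[-r,r]$, since (13) shows that $N_{\rm med}$ is unbounded. Its second derivative is therefore bounded away from zero on some interval. A piecewise affine approximation with error $C\varepsilon$ then needs at least $c\varepsilon^{-1/2}$ pieces. Lemma 5.1(3) proves the claim. In particular, $\log N_{\rm med}(e^{-n})\ge\frac12\log n$ for large $n$.

**Step 4.** Let $c=(B')^{-2}$. Given a large $n$, choose $l$ with $n_{l+1}\le n<n_{l+2}$, so that $h(cn)\le h(n_l)$. If $h(n_l)\ge\log n_l$, then $l$ is good, and (13) gives $h(cn)\le40\log N_{\rm med}(e^{-n})$. Otherwise $h(cn)\le\log n$. In both cases Step 3 yields

$$h(cn)+\log n\le42\log N_{\rm med}(e^{-n}).\qquad\square$$
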